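# Hölder and Lipschitz Retractions onto the Fixed Points of All Averages of a Family of Contractions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We study the closure $\Lambda$ of the set of fixed points of all convex combinations of countably many $q$-contractions of a Hilbert space, uniformly bounded at the origin. For such mappings, $\Lambda$ is the closure of the set of possible limits of an iteration of Wang, Cho, and Qin. We prove that $\Lambda$ is a Hölder retract of the space and that the best exponent valid for all such families is $1-\Theta(q^2)$ as $q\to0$. For every $q\in(0,1)$, the set $\Lambda$ can fail to be a Lipschitz retract, even if it is compact and all the mappings are resolvents of equilibrium problems. For $m$ mappings there is a Lipschitz retraction with constant $O_q(\log m)$ in every dimension. We apply the results to vector variational inequalities.

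## 1. Introduction

Throughout, $H$ is a real Hilbert space. Consider a nonempty closed convex set $C\subset H$ and a bifunction $\Phi:C\times C\to\mathbb R$ with the usual properties:

- (A1) $\Phi(x,x)=0$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$;
- (A3) $\Phi(\cdot,y)$ is upper semicontinuous on segments;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$, the resolvent $T_r$ sends $x\in H$ to the unique $z\in C$ with

$$\Phi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

Its fixed points are the solutions of the equilibrium problem for $\Phi$ [1].

Following S. Takahashi and W. Takahashi [2], Wang, Cho, and Qin [3] combined resolvents $T_{r_1},\dots,T_{r_l}$ of $l$ bifunctions with nonexpansive mappings $T_1,T_2,\dots$ in the iteration

$$\begin{gathered}z_n=\gamma_1T_{r_1}x_n+\dots+\gamma_lT_{r_l}x_n,\\ x_{n+1}=\alpha_nx_n+\sigma_n\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)T_ix_n+(1-\alpha_n)(1-\sigma_n)(I-\lambda_n\mu F)z_n.\end{gathered} \tag{1.2}$$

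Here $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $0<\mu<2\eta/\kappa^2$, and $\lambda_n,\sigma_n\in(0,1)$. Their conditions imply

$$1=\alpha_0>\alpha_1>\dots>0,\quad \gamma_j>0,\quad\sum_j\gamma_j=1,\quad\lambda_n\to0,\quad\sigma_n\to\sigma\in(0,1). \tag{1.3}$$

They proved strong convergence when all the mappings have a common fixed point. The common fixed points then form a closed convex set, which is a nonexpansive retract of $H$.

In the multiobjective problem of [3, Section 4], this hypothesis means that the objectives have a common minimizer. When there is no common solution, the limit of (1.2) depends on the weights, and the set of all possible limits plays the role of a Pareto set. We ask:

*Is the closure of the set of all limits still a Lipschitz retract of $H$, and does it matter whether the family is finite or infinite?*

A retraction is a mapping onto the set that fixes each of its points. Thus the question is whether a method that finds such a compromise, and leaves every compromise unchanged, can be stable with respect to its initial point.

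We work in the most favorable setting. For $0<q<1$, a *$q$-family* is a finite or countable family $\mathcal S=\{S_i\}$ of $q$-Lipschitzian self-mappings of $H$ with $\sup_i\|S_i0\|<\infty$. If the mappings in (1.2) form a $q$-family, the set in question is, by Lemma 3.1,

$$\Lambda(\mathcal S)=\{x\in H:x\in\overline{\operatorname{conv}}\{S_ix\}_i\}. \tag{1.4}$$

This is the fixed point set of a multivalued contraction, and the closest earlier result is due to Ricceri.

**Theorem 1.1** (see [4]). *The fixed point set of a multivalued contraction of a Banach space with nonempty closed convex values is an absolute retract.*

This theorem provides no modulus of continuity. Nonexpansive and Hölder retractions are known for the fixed point sets of certain single-valued mappings and semigroups [5, 6]. For gradients of finitely many strongly convex functions, the dependence of the solution on the weights is studied in [7, 8]. That dependence does not give a retraction, since the weights must still be chosen as a function of the point. The natural choice uses the nearest point of the convex hull in (1.4), and this point is in general only $1/2$-Hölder [9].

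We prove the following statements.

1. For every $q$-family, $\Lambda(\mathcal S)$ is a Hölder retract of $H$ with exponent $\bigl(1+400q^2/(1-q)^3\bigr)^{-1}$. The same holds for the fixed point set of any multivalued $q$-contraction of $H$ with nonempty bounded closed convex values.
2. For every $q\in(0,1)$, there is a $q$-family of equilibrium resolvents in $\ell_2$ such that $\Lambda(\mathcal S)$ is compact and no retraction onto it, even a local one, has Hölder exponent greater than $1-q^2/50000$.
3. For a $q$-family of $m\ge2$ mappings, there is a retraction with Lipschitz constant $28(1+q^2\log m)/(1-q)^2$. No bound depending on $q$ alone is possible.

To our knowledge, these are new. In particular, Theorem 1.1 has no Lipschitz version in Hilbert space, however small the contraction constant, even for multivalued mappings generated by single-valued contractions.

## 2. Preliminaries

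We write $P_C$ for the metric projection onto $C$ and $d_H$ for the Hausdorff distance. A mapping $R$ is *$\beta$-Hölder with constant $K$* if $\|Rx-Ry\|\le K\|x-y\|^\beta$ on its domain. We always assume $0<\beta\le1$.

A *convex $q$-contraction* is a multivalued mapping $G$ on $H$ with nonempty bounded closed convex values such that $d_H(Gx,Gy)\le q\|x-y\|$. Its residual

$$d(x)=\operatorname{dist}(x,Gx)$$

is $2$-Lipschitzian, and $\operatorname{Fix}(G)=d^{-1}(0)$ is closed and bounded. Every $q$-family defines a convex $q$-contraction by $Gx=\overline{\operatorname{conv}}\{S_ix\}_i$.

For a probability vector $w$, let $x_w$ be the fixed point of the $q$-contraction $S_w=\sum_iw_iS_i$. Then

$$(1-q)\|x-x_w\|\le\|x-S_wx\|,\quad\forall x\in H. \tag{2.1}$$

The next five lemmas are known or standard.

**Lemma 2.1** (Kirszbraun; see [10, Chapter 1]). *A Lipschitzian mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

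**Lemma 2.2** (cf. [9]). *Let $C,C'\subset H$ be nonempty closed convex sets with $d_H(C,C')\le e$, and let $u=P_Cy$, $u'=P_{C'}y'$. Then*

$$\|u-u'\|^2\le\|y-y'\|^2+2e\bigl(\|y-u\|+\|y'-u'\|\bigr).$$

*Proof.* Put $v=y-u$ and $v'=y'-u'$. Since $\langle v,P_Cu'-u\rangle\le0$, we have $\langle v,u'-u\rangle\le e\|v\|$. Adding the symmetric inequality gives $\langle v-v',u-u'\rangle\ge-e(\|v\|+\|v'\|)$. Now expand $\|(u-u')+(v-v')\|^2$. □

**Lemma 2.3** (cf. [6, 10]). *Let $Y\subset H$ be bounded, $0<\theta<1$, and $b\ge0$. Suppose that $R_n:Y\to H$ is $M\theta^{-bn}$-Lipschitzian and $\|R_nx-Rx\|\le M\theta^n$ for all $x\in Y$ and $n\ge0$. Then $R$ is Hölder with exponent $\beta=1/(1+b)$.*

*Proof.* With $t=\|x-y\|$, we have $\|Rx-Ry\|\le M\theta^{-bn}t+2M\theta^n$. If $0<t\le1$, choose $n$ with $\theta^{n+1}<t^\beta\le\theta^n$. If $t>1$, take $n=0$ and use the boundedness of $Y$. □

**Lemma 2.4** (see [11]). *For integers $\Delta,g\ge3$, there is a $\Delta$-regular graph with at most $4\Delta^g$ vertices and no cycle of length less than $g$.*

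By a *path* we mean a walk that never immediately reverses a step. The graph in the next lemma is the mod 2 homology cover used by Arzhantseva, Guentner, and Špakula [12].

**Lemma 2.5** (cf. [12]). *For integers $\Delta,g\ge3$, there are a set $E$ with $|E|\le2\Delta^{g+1}$ and a $\Delta$-regular graph $X$, whose vertices are subsets of $E$, such that $h(a,b)=|a\mathbin{\triangle}b|$ has the following properties.*

1. *The endpoints of every path of length $n<g$ satisfy $h(a,b)=n$.*
2. *If $h(a,b)<g$, exactly one path of length $h(a,b)$ leads from $a$ to $b$.*

*Proof.* Let $\Gamma$ be given by Lemma 2.4, let $E$ be its edge set, and fix a vertex $o$. Let $X$ consist of the sets $a\subset E$ whose set of odd-degree vertices is $\{o\}\mathbin{\triangle}\{\pi(a)\}$ for some vertex $\pi(a)$. Join $a$ to $a\mathbin{\triangle}\{e\}$ whenever $e$ is incident with $\pi(a)$. This step moves $\pi(a)$ to the other end of $e$, so $X$ is $\Delta$-regular.

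The mapping $\pi$ sends paths to paths, and a path of length less than $g$ in $\Gamma$ repeats no vertex. This gives (1). If $0<h(a,b)<g$, then $a\mathbin{\triangle}b$ is a nonempty forest whose odd-degree vertices are $\{\pi(a)\}\mathbin{\triangle}\{\pi(b)\}$. It is therefore a simple path from $\pi(a)$ to $\pi(b)$. Traversing it gives the unique path required in (2). □

## 3. Main Results

We begin by identifying the limits of (1.2).

**Lemma 3.1.** *Suppose that the mappings $T_i$ and $T_{r_j}$ form a $q$-family $\mathcal S$. Under (1.3), the sequence (1.2) converges strongly. The limits obtained from all choices of the parameters form a dense subset of $\Lambda(\mathcal S)$.*

*Proof.* Put $\alpha_\infty=\lim_n\alpha_n$. Let $w$ give weight $\sigma(\alpha_{i-1}-\alpha_i)/(1-\alpha_\infty)$ to $T_i$ and weight $(1-\sigma)\gamma_j$ to $T_{r_j}$. Write (1.2) as $x_{n+1}=M_nx_n$. Since $I-\lambda_n\mu F$ is nonexpansive, $M_n$ has Lipschitz constant at most $c=\alpha_1+(1-\alpha_1)q<1$. Also,

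$$M_nx_w\to\alpha_\infty x_w+(1-\alpha_\infty)S_wx_w=x_w.$$

Thus $\|x_{n+1}-x_w\|\le c\|x_n-x_w\|+o(1)$, and $x_n\to x_w\in\Lambda(\mathcal S)$.

Every strictly positive $w$ occurs. Indeed, let $\sigma_n=\sigma$ be the total weight of the $T_i$, let $\sigma\alpha_n$ be the total weight of the $T_i$ with $i>n$, and let $(1-\sigma)\gamma_j$ be the weight of $T_{r_j}$. For $x\in\Lambda(\mathcal S)$, strictly positive weights can make $\|x-S_wx\|$ arbitrarily small. Density follows from (2.1). □

The next lemma reduces the residual by a fixed factor while expanding distances by only $1+O(q^2)$ for small $q$.

**Lemma 3.2.** *Let $G$ be a convex $q$-contraction, and put $\theta=(1+q)/2$ and $c=20q/(1-q)$. For every $\delta>0$, there is a $\sqrt{1+c^2}$-Lipschitzian mapping $V_\delta:H\to H$ that fixes $\operatorname{Fix}(G)$ pointwise and satisfies*

$$d(x)\le\delta\quad\Longrightarrow\quad d(V_\delta x)\le\theta\delta,\qquad\|V_\delta x-x\|\le2\delta. \tag{3.1}$$

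*Proof.* Put $\nu=(1-q)/10$ and $r=\nu^2\delta$, so that $c=2q/\nu$. The enlarged sets $\widetilde Gx=\{y:\operatorname{dist}(y,Gx)\le r\}$ again define a convex $q$-contraction. Let $\mathcal N\subset H$ be a maximal set with mutual distances at least $r/q$. Define $f(x,y)=P_{\widetilde Gx}\,y$ on

$$\mathcal D=\{(x,y):x\in\mathcal N,\ \operatorname{dist}(y,\widetilde Gx)\le\delta\}\cup\{(x,x):x\in\operatorname{Fix}(G)\}.$$

We claim that, on $\mathcal D$,

$$\|f(x,y)-f(x',y')\|^2\le c^2\|x-x'\|^2+\|y-y'\|^2. \tag{3.2}$$

If $\|x-x'\|\ge r/q$, this follows from Lemma 2.2, because $4q\delta\|x-x'\|\le c^2\|x-x'\|^2$. Suppose that $\|x-x'\|<r/q$. Then either $x=x'$, or one of the pairs, say $(x',y')$, lies in the second part of $\mathcal D$. In the latter case, $y'\in Gx'\subset\widetilde Gx$. In both cases $f(x',y')=P_{\widetilde Gx}\,y'$, and (3.2) holds because projections are nonexpansive.

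By Lemma 2.1, extend $f$ to $H\times H$ so that (3.2) persists, and put $V_\delta x=f(x,x)$. Only (3.1) remains to be checked.

Let $d(x)\le\delta$, and choose $\hat x\in\mathcal N$ with $\|x-\hat x\|<r/q$. Then $Gx\subset\widetilde G\hat x$, so $(\hat x,x)\in\mathcal D$. The point $u=f(\hat x,x)$ satisfies

$$\|u-x\|\le\delta,\qquad\operatorname{dist}(u,Gx)\le2r,\qquad\|V_\delta x-u\|\le cr/q=2\nu\delta.$$

Hence $\|V_\delta x-x\|\le2\delta$ and

$$d(V_\delta x)\le d(u)+4\nu\delta\le(q+2\nu^2+4\nu)\delta\le\theta\delta.\qquad\square$$

We now construct finite families that admit no good retraction. The space has $N+1$ levels, which record a vertex of a graph at finer and finer scales. Each contraction records the vertex with a delay at every scale, which keeps its Lipschitz constant small. Nevertheless, a fixed point of any average must record the vertex at all levels, provided that it does so at level $0$ and nearly satisfies an orthogonality condition. A counting argument supplies that condition.

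Fix $q\in(0,1)$ and an integer $N\ge1$. Put

$$\varepsilon=\frac{q^2}{25000},\qquad s_0=1,\qquad s_k=2^{-k}\sqrt{\varepsilon(1+\varepsilon)^{k-1}}\quad(k\ge1).$$

The sequence $\{s_k\}$ decreases, and

$$\sum_{k=0}^j4^ks_k^2=(1+\varepsilon)^j\quad(j\ge0),\qquad\sum_{i\ge k}s_i^2\le2s_k^2\quad(k\ge0). \tag{3.3}$$

Let $t_k=4^{N-k}$ and $\omega_k=e^{-1/(8t_k)}$ for $0\le k\le N$, and let $\rho=8t_0$. Take the graph $X$ of Lemma 2.5 with

$$\Delta=\lceil32/s_N^2\rceil,\qquad g=5\rho+1. \tag{3.4}$$

We write $a\sim b$ for adjacency in $X$.

For each $k$, choose unit vectors $\varphi_k(a)$, $a\in X$, in a Euclidean space $H_k$ such that

$$\langle\varphi_k(a),\varphi_k(b)\rangle=\omega_k^{h(a,b)}. \tag{3.5}$$

For example, take two unit vectors with inner product $\omega_k$ and form a tensor product over $e\in E$, using the first vector if $e\in a$ and the second otherwise. Set

$$\mathcal H_N=\bigoplus_{k=0}^NH_k,\qquad D_N=\{z\in\mathcal H_N:\|z_k\|\le s_k\text{ for all }k\},\qquad Z^a=(s_k\varphi_k(a))_{k=0}^N.$$

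By (3.3), $\|z\|^2\le2$ on $D_N$.

To a step from $x$ to a neighbor $y$ we attach the vectors

$$\xi_k(x,y)=\varphi_k(y)-\omega_k\varphi_k(x)\in H_k\subset\mathcal H_N,\quad0\le k\le N.$$

The kernels (3.5) and these increments come from harmonic analysis on trees [13, 14]. By (3.5), $\xi_k(x,y)\perp\varphi_k(v)$ whenever $h(v,y)=h(v,x)+1$. Since $4\rho+2<g$, Lemma 2.5(1) gives the following fact.

**(O)** If two paths of length at most $2\rho+1$ leave a vertex through different edges, then the vectors attached to the steps of the first are orthogonal to $\varphi_k(v)$ for every $k$ and every vertex $v$ of the second. They are therefore orthogonal to the vectors attached to the steps of the second.

Let $W_a$ be the span of the vectors attached to the steps of all paths of length at most $2\rho$ starting at $a$. Let $\Pi_a$ be the orthogonal projection onto $W_a$. The space $W_a$ is a direct sum of subspaces of the $H_k$, and it is orthogonal to every $\varphi_k(a)$. Define

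$$U_a=\{z\in\mathcal H_N:\Pi_az=0,\ \langle z_k,\varphi_k(a)\rangle\ge s_k/2\text{ for all }k\}.$$

In particular, $Z^a\in U_a$.

For $p\in X$, put $B_p=\{a:h(a,p)\le\rho\}$. For $a\in B_p$, let $a^{(i)}$ be the vertex reached after $\min\{i,h(a,p)\}$ steps on the path from $a$ to $p$ given by Lemma 2.5(2). Define $f_p(a)\in D_N$ by

$$f_p(a)_0=\varphi_0(p),\qquad f_p(a)_k=\frac{s_k}{t_k}\sum_{i=0}^{t_k-1}\varphi_k(a^{(i)})\quad(1\le k\le N). \tag{3.6}$$

**Lemma 3.3.** *If $a\sim b$, then $\operatorname{dist}(U_a,U_b)\ge3s_N$. Moreover, for every $p\in X$, there is a $(q/12)$-Lipschitzian mapping $Q_p:\mathcal H_N\to D_N$ such that $(Q_pz)_0=\varphi_0(p)$ for all $z$, and*

$$Q_pz=f_p(a),\quad\forall a\in B_p,\ z\in U_a. \tag{3.7}$$

*Proof.* Suppose that $1\le h=h(a,b)\le2\rho$. Put $\tau=\min\{1,h4^{-N}\}$, and choose $j\in\{0,\dots,N\}$ with $4^{-j-1}<\tau\le4^{-j}$.

Let $z\in U_a$ and $z'\in U_b$. Since $z\perp W_a$, following the path from $a$ to $b$ gives $\langle z_k,\varphi_k(b)\rangle=\omega_k^h\langle z_k,\varphi_k(a)\rangle$. The symmetric identity holds for $z'$. Hence

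$$\langle z_k-z_k',\varphi_k(a)-\varphi_k(b)\rangle\ge s_k(1-\omega_k^h).$$

As $\|\varphi_k(a)-\varphi_k(b)\|^2=2(1-\omega_k^h)$, we obtain $\|z_k-z_k'\|^2\ge s_k^2(1-\omega_k^h)/2$. For $k\le j$, we have $1-\omega_k^h\ge1-e^{-4^k\tau/8}\ge4^k\tau/9$. Thus (3.3) gives

$$\|z-z'\|^2\ge\frac{\tau(1+\varepsilon)^j}{18}. \tag{3.8}$$

For $h=1$, we have $j=N$, and the right side is at least $s_N^2/(18\varepsilon)\ge9s_N^2$. This is the first assertion.

Now let $a,b\in B_p$ be distinct. The edges $\{x,x^{(1)}\}$, $x\in B_p\setminus\{p\}$, form a tree on $B_p$, whose metric is $h$ by Lemma 2.5(1). For $k\ge1$, telescoping in (3.6) gives

$$\|f_p(x)_k-f_p(x^{(1)})_k\|=\frac{s_k}{t_k}\|\varphi_k(x)-\varphi_k(x^{(t_k)})\|\le\frac{s_k}{2t_k}.$$

Therefore $\|f_p(a)_k-f_p(b)_k\|\le s_k\min\{h/(2t_k),2\}$. If $j\ge1$, then $h/t_k=4^k\tau$. Using (3.3), we find in all cases that

$$\begin{aligned}\|f_p(a)-f_p(b)\|^2&\le\frac{\tau^2}4\sum_{k=1}^j16^ks_k^2+4\sum_{k>j}s_k^2\\&\le\varepsilon(1+\varepsilon)^j\Bigl(\frac{4^j\tau^2}3+8\cdot4^{-j-1}\Bigr)\le9\varepsilon\tau(1+\varepsilon)^j.\end{aligned} \tag{3.9}$$

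By (3.8), the sets $U_a$, $a\in B_p$, are disjoint. By (3.8) and (3.9), formula (3.7) defines a mapping on their union with Lipschitz constant at most $\sqrt{162\varepsilon}\le q/12$. Extend it by Lemma 2.1, and compose with the projection onto the closed convex set $\{z\in D_N:z_0=\varphi_0(p)\}$. □

Let $\Lambda_N=\Lambda(\{Q_p\}_{p\in X})\subset D_N$. Since $Q_pZ^p=f_p(p)=Z^p$, every $Z^p$ belongs to $\Lambda_N$.

**Lemma 3.4.** *Let $z\in\Lambda_N$ and $a\in X$ satisfy $\langle z_0,\varphi_0(a)\rangle\ge31/32$ and $\|\Pi_az\|\le s_N$. Then $z-\Pi_az\in U_a$.*

*Proof.* Write $z=\sum_pw_pQ_pz$ with a probability vector $w$. Level $0$ gives $\sum_pw_p(1-\omega_0^{h(a,p)})\le1/32$. Since $\omega_0^\rho=e^{-1}<1/2$, it follows that

$$\sum_{p:\,h(a,p)>\rho}w_p\le\frac1{16}. \tag{3.10}$$

It suffices to show that $\langle z_k,\varphi_k(a)\rangle\ge s_k/2$ for all $k$. This holds for $k=0$. Let $1\le k\le N$, and assume it for all smaller indices. Define

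$$\hat z_i=(z-\Pi_az)_i\quad(i<k),\qquad\hat z_i=s_i\varphi_i(a)\quad(i\ge k).$$

Then $\hat z\in U_a$ and

$$\|z-\hat z\|^2\le s_N^2+4\sum_{i\ge k}s_i^2\le9s_k^2.$$

If $h(a,p)\le\rho$, then $Q_p\hat z=f_p(a)$. By (3.5) and (3.6),

$$\langle(Q_pz)_k,\varphi_k(a)\rangle\ge e^{-1/8}s_k-\frac q{12}\cdot3s_k\ge\frac58s_k.$$

For the other $p$, this inner product is at least $-s_k$. Hence (3.10) gives

$$\langle z_k,\varphi_k(a)\rangle\ge\Bigl(\frac{15}{16}\cdot\frac58-\frac1{16}\Bigr)s_k>\frac{s_k}2.\qquad\square$$

The counting argument in the next lemma is an elementary form of the spectral gap of a regular tree (cf. [15]).

**Lemma 3.5.** *Let points $z^a\in\Lambda_N$, $a\in X$, satisfy $\|z^a-Z^a\|\le1/32$. Then $\|z^a-z^b\|>s_N/4$ for some $a\sim b$.*

*Proof.* Put $\delta=s_N/4$, and suppose that $\|z^a-z^b\|\le\delta$ whenever $a\sim b$.

By (O), $W_b$ is the orthogonal sum of $\Delta$ subspaces, one for each possible first step from $b$. For $a\sim b$, let $\Pi_{a,b}$ be the projection onto the sum of the $\Delta-1$ subspaces for which the first step does not lead to $a$. Then

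$$\sum_{a:\,a\sim b}\|\Pi_{a,b}z\|^2=(\Delta-1)\|\Pi_bz\|^2.$$

Each path used for $\Pi_{a,b}$ can be preceded by the step from $a$ to $b$. So (O) also shows that, for fixed $a$, the ranges of the $\Pi_{a,b}$ are mutually orthogonal. Therefore

$$\begin{aligned}(\Delta-1)\sum_b\|\Pi_bz^b\|^2&=\sum_a\sum_{b:\,b\sim a}\|\Pi_{a,b}z^b\|^2\\&\le\sum_a\sum_{b:\,b\sim a}\bigl(2\delta^2+2\|\Pi_{a,b}z^a\|^2\bigr)\le|X|(2\Delta\delta^2+4).\end{aligned}$$

By (3.4), $\Delta\delta^2\ge2$ and $\Delta\ge32$. Thus the mean of $\|\Pi_bz^b\|^2$ over $X$ is at most $5\delta^2$. Since $X$ is regular, some edge $a\sim b$ satisfies

$$\|\Pi_az^a\|^2+\|\Pi_bz^b\|^2\le10\delta^2<s_N^2.$$

Lemma 3.4 applies at both ends of this edge. Lemma 3.3 then yields $\|z^a-z^b\|\ge3s_N-2s_N>\delta$, a contradiction. □

**Lemma 3.6.** *If a retraction $R:D_N\to\Lambda_N$ is $\beta$-Hölder with constant $K\ge1$, then*

$$K^2\ge\frac{\sqrt\varepsilon}{400}\,2^{(\beta-1+\varepsilon/2)N}. \tag{3.11}$$

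*Proof.* Choose an integer $J\ge0$ with $32K\le2^{\beta J/2}\le64K$. Let $u^a\in D_N$ be obtained from $Z^a$ by replacing the components with $k>J$, if any, by zero. By (3.3),

$$\|u^a-Z^a\|^2\le2s_{J+1}^2\le2^{-J},$$

and, for $a\sim b$,

$$\|u^a-u^b\|^2\le\sum_{k\le\min\{J,N\}}\frac{s_k^2}{4t_k}\le4^{-N}2^J.$$

Put $z^a=Ru^a$. Since $RZ^a=Z^a$, we have $\|z^a-Z^a\|\le1/32$. Also, $\|z^a-z^b\|\le64K^22^{-\beta N}$ for $a\sim b$. Lemma 3.5 gives $256K^2\ge2^{\beta N}s_N$. Finally, $1+\varepsilon\ge2^\varepsilon$ implies $s_N\ge\sqrt{\varepsilon/2}\,2^{-(1-\varepsilon/2)N}$, and (3.11) follows. □

We can now answer the question for infinite families.

**Theorem 3.7.** *Let $0<q<1$.*

1. *For every convex $q$-contraction $G$ of a Hilbert space $H$, there is a retraction of $H$ onto $\operatorname{Fix}(G)$ that is Hölder with exponent $\bigl(1+400q^2/(1-q)^3\bigr)^{-1}$. This applies to $\Lambda(\mathcal S)$ for every $q$-family $\mathcal S$.*
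2. *There is a countable $q$-family $\mathcal S$ in $\ell_2$, consisting of resolvents of bifunctions satisfying (A1)–(A4), such that $\Lambda=\Lambda(\mathcal S)$ is compact and has the following property. If $B$ is a ball centered at a point of $\Lambda$ and a $\beta$-Hölder mapping $R:B\to\Lambda$ fixes $B\cap\Lambda$ pointwise, then*

$$\beta\le1-\frac{q^2}{50000}. \tag{3.12}$$

*Proof.* (1) Choose a closed ball $B\supset\operatorname{Fix}(G)$ and $\delta>0$ with $d\le\delta$ on $B$. With the notation of Lemma 3.2, define on $B$

$$R_0=I,\qquad R_{n+1}=V_{\theta^n\delta}R_n.$$

By induction, $d(R_nx)\le\theta^n\delta$ and $\|R_{n+1}x-R_nx\|\le2\theta^n\delta$. Hence $R_n$ converges to a retraction $R:B\to\operatorname{Fix}(G)$, with error at most $2\delta\theta^n/(1-\theta)$.

Put $b=400q^2/(1-q)^3$. Since $\log(1/\theta)\ge(1-q)/2$, we have

$$\log\sqrt{1+c^2}\le\frac{c^2}2\le b\log\frac1\theta.$$

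So $R_n$ is $\theta^{-bn}$-Lipschitzian. By Lemma 2.3, $RP_B$ is the required retraction.

(2) For each $N\ge1$, write $X_N$ and $Q_p^N$ for the objects constructed above, and fix $o_N\in X_N$. Let $H=\bigoplus_{N\ge1}\mathcal H_N$, which is isometric to $\ell_2$. For every sequence $\mathbf p=(p_N)\in\prod_NX_N$ with $p_N=o_N$ for all large $N$, put

$$Q_{\mathbf p}x=\bigl(N^{-1}Q^N_{p_N}(Nx_N)\bigr)_{N\ge1}.$$

These countably many mappings are $(q/12)$-Lipschitzian and take values in the compact set $\prod_NN^{-1}D_N$. The convex hull of a finite product is the product of the convex hulls, and the tails above tend to zero uniformly. Therefore

$$\overline{\operatorname{conv}}\{Q_{\mathbf p}x\}_{\mathbf p}=\prod_NN^{-1}\operatorname{conv}\{Q_p^N(Nx_N):p\in X_N\}.$$

It follows that $\Lambda(\{Q_{\mathbf p}\})$ is the compact set $\Lambda=\prod_NN^{-1}\Lambda_N$.

Let $B$ have center $z\in\Lambda$, and let $R$ be as in the statement, with constant $K\ge1$. For $x\in D_N$, let $\iota_Nx$ be obtained from $z$ by replacing its $N$th component by $x/N$. For large $N$, we have $\iota_N(D_N)\subset B$. Then $x\mapsto N(R\iota_Nx)_N$ is a retraction of $D_N$ onto $\Lambda_N$, and it is $\beta$-Hölder with constant $KN$. By (3.11),

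$$K^2N^2\ge\frac{\sqrt\varepsilon}{400}\,2^{(\beta-1+\varepsilon/2)N}$$

for all large $N$. Hence $\beta\le1-\varepsilon/2$, which is (3.12).

It remains to turn the mappings into resolvents. Replace each $Q=Q_{\mathbf p}$ by

$$S=\frac q2I+\Bigl(1-\frac q2\Bigr)Q.$$

The new mappings form a $q$-family. Since $I-S=(1-q/2)(I-Q)$, the set $\Lambda$ is unchanged. Since $q/12<q/2$, each $S$ is a bijection with a Lipschitzian inverse. Moreover, $2S-I$ has Lipschitz constant at most $1-q+q/6<1$, so $A=S^{-1}-I$ is monotone. Thus $\Phi(x,y)=\langle Ax,y-x\rangle$ satisfies (A1)–(A4) on $H\times H$. For $r=1$, condition (1.1) reads $Az+z=x$, that is, $z=Sx$. □

Finite families behave differently. The next proof uses entropic regularization, a familiar device in convex optimization [16], with a parameter adapted to the residual.

**Theorem 3.8.** *Let $\mathcal S=\{S_1,\dots,S_m\}$, $m\ge2$, be a $q$-family in $H$. There is a retraction of $H$ onto $\Lambda=\Lambda(\mathcal S)$ with Lipschitz constant at most*

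$$K=\frac{28(1+q^2\log m)}{(1-q)^2}.$$

*Proof.* Put $A_i=I-S_i$, so that $d(x)=\operatorname{dist}(0,\operatorname{conv}\{A_ix\}_i)$. For $x\notin\Lambda$, let $w(x)$ minimize

$$\frac1{2d(x)^2}\Bigl\|\sum_iw_iA_ix\Bigr\|^2+\frac1{\log m}\sum_iw_i\log w_i \tag{3.13}$$

over the probability vectors. The minimizer is unique and has positive coordinates. The second term lies in $[-1,0]$, so $v(x)=\sum_iw_i(x)A_ix$ satisfies $\|v(x)\|\le\sqrt3\,d(x)\le2d(x)$. Define $Rx=x_{w(x)}$ outside $\Lambda$ and $Rx=x$ on $\Lambda$. By (2.1),

$$\|Rx-x\|\le\frac{2d(x)}{1-q}. \tag{3.14}$$

Let $x\notin\Lambda$ and $t=\|x-x'\|\le d(x)/4$. Write $d,w,v$ and $d',w',v'$ for the values at $x$ and $x'$. Then $|d-d'|\le2t$ and $d'\ge d/2$. With $\vartheta=d^2/d'^2$, we obtain

$$|\vartheta-1|\,\|v'\|\le12t,\qquad\vartheta\|v'\|\le4d.$$

Put

$$\ell=\sum_i|w_i-w_i'|,\qquad u=\sum_i(w_i-w_i')A_ix,\qquad u'=\sum_i(w_i-w_i')A_ix'.$$

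Since $\sum_i(w_i-w_i')=0$, the mapping $\sum_i(w_i-w_i')A_i$ is $q\ell$-Lipschitzian. In particular, $\|u-u'\|\le q\ell t$. Also, $\|v-v'-u\|\le2t$.

Pinsker's inequality gives $\ell^2\le\sum_i(w_i-w_i')(\log w_i-\log w_i')$. Subtracting the first-order conditions for (3.13) at $x$ and $x'$, both in the direction $w-w'$, we get

$$\begin{aligned}\frac{d^2\ell^2}{\log m}&\le-\langle v,u\rangle+\vartheta\langle v',u'\rangle\\&=-\langle v-v',u\rangle+(\vartheta-1)\langle v',u\rangle+\vartheta\langle v',u'-u\rangle\\&\le-\|u\|^2+14t\|u\|+4qd\ell t.\end{aligned}$$

By the Cauchy–Schwarz inequality,

$$\Bigl(\|u\|^2+\frac{d^2\ell^2}{\log m}\Bigr)^{1/2}\le14t\sqrt{1+q^2\log m}. \tag{3.15}$$

Now (2.1), (3.14), and (3.15) give

$$(1-q)\|Rx-Rx'\|\le\Bigl\|\sum_i(w_i-w_i')A_iRx\Bigr\|\le\|u\|+\frac{2qd\ell}{1-q}\le\frac{28(1+q^2\log m)}{1-q}\,t.$$

By subdivision, $\|Rx-Rx'\|\le K\|x-x'\|$ whenever the segment $[x,x']$ misses $\Lambda$.

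If the segment contains a point $y\in\Lambda$, then (3.14) and $d(x)\le2\|x-y\|$ give $\|Rx-y\|\le5\|x-y\|/(1-q)$. The same holds for $x'$, and adding the two inequalities gives the required bound. □

The two theorems have the following quantitative consequences.

**Corollary 3.9.** *Let $\beta(q)$ be the supremum of the exponents $\beta$ such that, for every $q$-family in every Hilbert space, $\Lambda(\mathcal S)$ is a $\beta$-Hölder retract of the space. Then*

$$\frac{q^2}{50000}\le1-\beta(q)\le\frac{400q^2}{(1-q)^3+400q^2}.$$

*The same bounds hold for the class of fixed point sets of convex $q$-contractions.*

*Proof.* Both parts of Theorem 3.7 apply to both classes. □

**Corollary 3.10.** *Let $K(m,q)$ be the infimum of the numbers $K$ such that, for every $q$-family of $m$ mappings in every Hilbert space, $\Lambda(\mathcal S)$ is a $K$-Lipschitz retract of the space. There is $c_q>0$ such that, for all sufficiently large $m$,*

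$$c_q(\log\log m)^{q^2/300000}\le K(m,q)\le\frac{28(1+q^2\log m)}{(1-q)^2}.$$

*Proof.* The upper bound is Theorem 3.8. By Lemma 2.5 and (3.4), $\log\log|X_N|\le C_q8^N$ for a constant $C_q$. Take the largest $N$ with $C_q8^N\le\log\log m$, and repeat members of $\{Q_p^N\}$ to obtain $m$ mappings. Lemma 3.6 with $\beta=1$ bounds $K(m,q)$ below by a constant multiple of $2^{\varepsilon N/4}=(8^N)^{\varepsilon/12}$. □

*Remark 3.11.* (1) For bounded values in Hilbert space, Corollary 3.9 is a quantitative form of Theorem 1.1 in which the loss of exponent has the correct order as $q\to0$.

(2) Any finitely many members of the family in Theorem 3.7(2) may serve as the resolvents in (1.2), with the others as the $T_i$. So the example lies within the framework of [3], apart from the absence of a common solution.

(3) The numerical constants are not optimized. We have not determined the behavior of $\beta(q)$ as $q\to1$ or the exact growth of $K(m,q)$ in $m$.

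## 4. Application

Let $0<\eta<\kappa$, and let $\{F_i\}$ be a finite or countable family of $\kappa$-Lipschitzian, $\eta$-strongly monotone operators on $H$ with $\sup_i\|F_i0\|<\infty$. Consider the unconstrained vector variational inequality of finding $x\in H$ such that

$$\sup_i\langle F_ix,y-x\rangle\ge0,\quad\forall y\in H. \tag{4.1}$$

For finitely many gradients, this is the optimality condition of multiobjective optimization (see [17]). Denote the solution set by $\Sigma$.

**Theorem 4.1.**

1. *The set $\Sigma$ is a Hölder retract of $H$ with an exponent depending only on $\kappa/\eta$. For $m\ge2$ operators, it is a Lipschitz retract with constant at most $C\log m$, where $C$ depends only on $\kappa/\eta$.*
2. *For all $0<\eta<\kappa$, there is a countable family as above in $\ell_2$ with the following property. Let $B$ be a ball centered at a solution, and let the mappings $R_n:B\to\ell_2$, $n\ge0$, fix $B\cap\Sigma$ pointwise. Suppose that, for some $M>0$, $b\ge0$, and $\theta\in(0,1)$, each $R_n$ is $M\theta^{-bn}$-Lipschitzian and each sequence $\{R_nx\}$ converges to a solution with error at most $M\theta^n$. Then*

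$$b\ge\frac1{50000}\Bigl(\frac{\kappa-\eta}{\kappa+\eta}\Bigr)^2.$$

*Proof.* By the separation theorem, (4.1) is equivalent to $0\in\overline{\operatorname{conv}}\{F_ix\}_i$. The mappings $S_i=I-\eta\kappa^{-2}F_i$ form a $q$-family with $q=\sqrt{1-\eta^2/\kappa^2}$, and $\Sigma=\Lambda(\{S_i\})$. So (1) follows from Theorems 3.7(1) and 3.8.

For (2), take the family $\{S_i\}$ of Theorem 3.7(2) with $q=(\kappa-\eta)/(\kappa+\eta)$, and put

$$F_i=\frac{\kappa+\eta}2(I-S_i).$$

These operators are $\kappa$-Lipschitzian and $\eta$-strongly monotone, and $\Sigma=\Lambda(\{S_i\})$. By Lemma 2.3, $\lim_nR_n$ is Hölder with exponent $1/(1+b)$. Hence (3.12) gives $1-b\le1/(1+b)\le1-q^2/50000$. □

Here $R_nx$ may be the $n$th iterate of any method started at $x$. For the problem in (2), a method that leaves solutions unchanged and converges at a uniform linear rate cannot have subexponentially growing Lipschitz constants with respect to its initial point, however close $\kappa/\eta$ is to $1$.
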